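\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{One bribe and one tax:\\
short proofs for finite endogenous games with goals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an endogenous game with goals, agents who rank goals above money promise
each other side-payments before playing a strategic game. Turrini's central
result on these games is that, with more than two players, a pure Nash
equilibrium may fail to survive the promises, which cannot happen in the
absence of goals. We prove this result in full with a single bribe that makes
one strategy dominant. The argument applies to any number $n\ge2$ of players,
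any payoffs and any boost factors. Since it is indifferent to payoffs, it also
shows that a second claim of the same paper, that taxes can make every
goal-consistent outcome survive, is false when side-payments are unrestricted,
as they are in its statement. For finite games with monotone boost factors,
Turrini's default assumption, we prove two corrected versions by means of one
explicit flat tax. The claim holds if the outcome is a goal of every player who
has goals. It holds for all goal-consistent outcomes if gains from
side-payments are subject to a budget that does not grow with the tax.
\end{abstract}

\section{Introduction}

An agent built to carry out a task will not abandon it for money, although it
prefers a cheap way of succeeding to an expensive one. Wooldridge, Endriss,
Kraus and Lang \cite{WEKL13} study how an authority can steer such agents by
taxation. Jackson and Wilkie \cite{JW05} study how ordinary payoff maximizers
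steer one another, by binding promises of payment made before the game. They
show that, with three or more players, every pure Nash equilibrium
\emph{survives} this pre-play phase.

Turrini \cite{Tur13b}, extending \cite{Tur13a}, brings the two lines together
in \emph{endogenous games with goals}.\footnote{Numbered references are to the
arXiv version \cite{Tur13b}. We have not compared them with the later journal
version \cite{Tur16}, whose statements may differ.} The result singled out
there as fundamental, which we take to be the main theorem, is that the theorem
of Jackson and Wilkie fails for these games \cite[Proposition 17]{Tur13b}. The
paper goes on to claim that an authority can restore survival by taxation, for
any outcome from which no player can move unilaterally from a non-goal to a
goal \cite[Proposition 23]{Tur13b}. One small example settles both statements.

\paragraph{Motivating example}
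A courier robot has the goal of finding a gate open. The gate is operated by a
porter, who cares only about money. If the porter earns the same either way,
a closed gate is an equilibrium. It does not survive: the courier can promise
a reward for opening the gate, and prefers an open gate at any price to a closed
one. Nor can an authority help by taxing the opening of the gate, since the
courier will add the tax to the reward. The authority wins only if rewards are
limited, in which case it sets the tax high enough to be out of reach.

\medskip
Our contribution is to turn the two halves of this example into proofs.
\begin{itemize}
\item We prove the main theorem at full strength in a few lines
(Theorem~\ref{thm:main}). No continuation equilibrium has to be analyzed, and
the only property of utilities used is that goals beat non-goals.

\item We cannot prove the taxation claim as stated, because it is false
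(Corollary~\ref{cor:false}). For monotone boost factors we prove it when the
outcome is a goal of every player who has goals, and also under budgets that
are independent of the tax (Theorem~\ref{thm:tax}). The proof needs neither the
iterative algorithm nor the solo payoffs of \cite{Tur13b}.
\end{itemize}

The observation that a goal-directed player can afford any bribe is Turrini's.
Making strategies dominant by contingent promises is the method of Monderer and
Tennenholtz \cite{MT04}, and Grandi, Grossi and Turrini \cite{GGT} use pre-play
payments in a similar spirit to remove inefficient voting equilibria. Taxing
the outcomes other than the desired one is the standard device of incentive
engineering \cite{WEKL13}, and our tax has the same shape as the one in
\cite[Algorithm 22]{Tur13b}. The only outside result used in our proofs is
Nash's theorem that every finite game has a mixed equilibrium \cite{Nas50}.

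\paragraph{Paper Structure}
Sections~\ref{sec:games} and~\ref{sec:endo} recall the model.
Section~\ref{sec:eq} proves the main theorem, and Section~\ref{sec:tax} deals
with taxation. Section~\ref{sec:concl} lists what is left open.

\section{Strategic games and goal-directed preferences}\label{sec:games}

Throughout, $N=\{1,\dots,n\}$ is a set of $n\geq2$ players, each $\Sigma_i$ is
a finite nonempty set of strategies, and $\Sigma=\prod_i\Sigma_i$ is the set of
outcomes. The \emph{spread} of a function $f:\Sigma\to\mathbb R$ is
$\max f-\min f$.

\begin{definition}[Games with goals]
A \emph{strategic game with goals} specifies, for each player $i$, a payoff
function $\pi_i:\Sigma\to\mathbb R$ and a possibly empty set
$G_i\subseteq\Sigma$ of goals.
\end{definition}

Payoffs are money. Since taxes and side-payments will alter them, we define
utility for an arbitrary profile $p=(p_i)_{i\in N}$ of payoff functions,
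keeping the goals fixed.

\begin{definition}[Utility]
A \emph{boost factor} for player $i$ assigns to every $p$ a function
$\omega^p_i:\mathbb R\to\mathbb R$ such that
\begin{enumerate}
\item[(B1)] $\omega_i^p$ is strictly increasing;
\item[(B2)] $\omega^p_i(p_i(\rho))>p_i(\rho')$ for all $\rho\in G_i$ and
$\rho'\notin G_i$.
\end{enumerate}
The \emph{utility} $u_i^p(\rho)$ is $\omega_i^p(p_i(\rho))$ if $\rho\in G_i$,
and $p_i(\rho)$ otherwise.
\end{definition}

In words, goals beat non-goals, and money ranks the outcomes within each class.
Every boost factor in the sense of \cite{Tur13b} satisfies (B1) and (B2).
Nash equilibria always refer to utilities, and mixed profiles are evaluated by
expected utility.

\section{Endogenous games and goal-directed preferences}\label{sec:endo}

In the pre-play phase the players simultaneously choose functions
$\tau_i:\Sigma\times N\to\mathbb R_{\ge0}$ with $\tau_i(\cdot,i)=0$. Here
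$\tau_i(\rho,j)$ is what $i$ will pay $j$ if the outcome is $\rho$. We write
$\tau^0$ for the profile in which nobody pays anything. The \emph{net gain} of
$j$ is
\[
\gamma^\tau_j(\rho)=\sum_{k\in N}\tau_k(\rho,j)-\sum_{k\in N}\tau_j(\rho,k),
\qquad\text{so that}\qquad \sum_{j\in N}\gamma_j^\tau(\rho)=0 .
\]
If the payoffs before the pre-play phase are $p$, the players then play the
\emph{subgame} $\tau$. Its payoffs are $p^\tau=p+\gamma^\tau$ and, as in
\cite{Tur13b}, its utilities are $u^{p^\tau}$.

\begin{definition}[Survival]
A pair $(\tau,\sigma)$ with $\sigma\in\Sigma$ is a \emph{solution} if one can
select a mixed Nash equilibrium in every subgame so that $\sigma$ is selected
in the subgame $\tau$, and no player $i$ gains by changing $\tau_i$ alone.
An outcome $\sigma$ \emph{survives} if it is a Nash equilibrium of the starting
game and $(\tau,\sigma)$ is a solution for some $\tau$.\footnote{In
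\cite{Tur13b} the selection must also be \emph{uniform}, that is, the same in
subgames whose utilities differ by a positive affine transformation. Our
negative results hold for every selection, and the selection we construct is
uniform.}
\end{definition}

We call the model described so far \emph{unrestricted}. It is the setting of
Propositions 17 and 23 of \cite{Tur13b}: neither mentions a budget, and the
proof of the first uses transfers of arbitrary size.

\subsection{Monotone boost factors}

Let $m_i(p)=\max_{\rho\notin G_i}p_i(\rho)$, with $\max\emptyset=-\infty$. We
call a boost factor \emph{monotone} if $m_i(q)\le m_i(p)$ implies
$\omega_i^q\le\omega_i^p$. This is one direction of the equivalence defining
the class $\Omega{\uparrow}$, which \cite{Tur13b} assumes by default. For
$G_i\ne\Sigma$, an example in that class is $\omega_i^p(x)=m_i(p)+e^x$.

\begin{proposition}[Less money, less utility]\label{prop:mono}
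If $i$'s boost factor is monotone and $q_i\le p_i$ at every outcome, then
$u_i^q\le u_i^p$ at every outcome.
\end{proposition}

\begin{proof}
Outside $G_i$ this is the hypothesis. For $\rho\in G_i$, (B1) and monotonicity
give
$\omega_i^q(q_i(\rho))\le\omega_i^q(p_i(\rho))\le\omega_i^p(p_i(\rho))$.
\end{proof}

\subsection{Budgets}

The \emph{budgeted} model, from \cite[Section 3.2]{Tur13b}, limits what can be
gained in the pre-play phase. Each player $j$ has an allowance
$a_j(\rho)\ge0$ at each outcome. Let $\kappa$ be the largest of the excesses
$\gamma_j^\tau(\rho)-a_j(\rho)$, or $0$ if none is positive. In the subgame
$\tau$, every player's utility at every outcome is reduced by a fine $P(\tau)$,
equal to $\kappa$ times the number of players whose excess reaches
$\kappa$.\footnote{We follow the verbal description of $\kappa$ after
\cite[Definition 9]{Tur13b}; the formula displayed there has the sign of the
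excess reversed. The cap $b_j$ used there is $j$'s payoff before the pre-play
phase plus $a_j$.} The fine does not affect the equilibria of the subgame. With
$B=\max_{j,\rho}a_j(\rho)$, all we need is
\begin{equation}\label{eq:fine}
P(\tau^0)=0,\qquad P(\tau)\ge0,\qquad
P(\tau)\ge\gamma_j^\tau(\rho)-B\quad\text{for all }j,\rho .
\end{equation}

\section{Equilibrium analysis}\label{sec:eq}

We now prove the main theorem of \cite{Tur13b}. Player 1 is the courier and
player 2 is the porter.

\begin{theorem}[Non-survival]\label{thm:main}
In the unrestricted model, let $G_2=\emptyset$ and
$G_1=\{\rho\in\Sigma:\rho_2=g\}$ for some $g\in\Sigma_2$. Whatever the payoffs,
the boost factors and the goals of any further players, every solution
$(\tau,\sigma)$ has $\sigma\in G_1$.

In particular, for every $n\ge2$ there is an $n$-player endogenous game with
goals that has a pure Nash equilibrium which does not survive.
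\end{theorem}

\begin{proof}
Suppose $\sigma\notin G_1$, so that player 1 has utility $\pi_1^\tau(\sigma)$.
Let him raise his payment to player 2, at every outcome in $G_1$, by a constant
larger than the spread of $\pi_2^\tau$. Then $g$ is strictly dominant, so every
equilibrium of the new subgame is supported on $G_1$. His payoff at $\sigma$ has
not changed, so by (B2) every outcome in $G_1$ now gives him utility above
$\pi_1^\tau(\sigma)$. The deviation is profitable, a contradiction.

For the last statement, give everyone two strategies and zero payoffs, and give
goals to player 1 only. Every $\sigma\notin G_1$ is then a Nash equilibrium,
since player 1 cannot enter $G_1$ alone and the others are indifferent.
\end{proof}

The case $n\ge3$ is \cite[Proposition 17]{Tur13b}. The argument given there is
also brief, but it stops before its hardest step. It uses a goal consisting of
a single outcome $\sigma^*$ and a reward paid at $\sigma^*$ alone, and such a
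reward leaves other equilibria in place. For instance, take three players with
two strategies each, zero payoffs and no other transfers. The outcome differing
from $\sigma^*$ in every coordinate remains an equilibrium, and if it is
selected the briber gains nothing. One would still have to rule out all such
continuations. Taking the goal to be one strategy of one opponent removes this
step.

\section{Taxes against side-payments}\label{sec:tax}

A \emph{taxation mechanism} is a profile of functions
$\alpha_i:\Sigma\to\mathbb R_{\ge0}$. It replaces $\pi$ by $\pi-\alpha$ before
the pre-play phase. In the budgeted model the allowances $a_j$ stay the same,
so gains are measured from the taxed payoffs.

\begin{definition}[Consistency and frustration]
An outcome $\sigma$ is \emph{goal-consistent} if there is no player $i$ with
$\sigma\notin G_i$ and $(\rho_i,\sigma_{-i})\in G_i$ for some
$\rho_i\in\Sigma_i$. Player $i$ is \emph{frustrated} at $\sigma$ if
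$G_i\neq\emptyset$ and $\sigma\notin G_i$.
\end{definition}

An outcome at which nobody is frustrated is goal-consistent. By (B2), an outcome
that is not goal-consistent is not a Nash equilibrium under any payoffs.
Proposition 23 of \cite{Tur13b} asserts that every goal-consistent outcome
survives under some taxation mechanism.

\begin{corollary}[Taxes can fail]\label{cor:false}
In the unrestricted model, for every $n\ge2$ there is a game with a
goal-consistent outcome that survives under no taxation mechanism, whatever the
boost factors.
\end{corollary}

\begin{proof}
In the game at the end of the proof of Theorem~\ref{thm:main}, any
$\sigma\notin G_1$ is goal-consistent. Taxes change only the payoffs, and the
theorem holds for all payoffs.
\end{proof}

The proof in \cite{Tur13b} raises taxes until each player's utility at $\sigma$
reaches his \emph{solo payoff}, the most he can guarantee when he alone makes
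transfers. In our example this never happens, because under every tax the bribe
guarantees player 1 more than his utility at $\sigma$.

We now give the corrected statement. The \emph{flat tax $K$ around $\sigma$}
charges every player $K$ at each outcome other than $\sigma$, and nothing at
$\sigma$. Let $R$ be the largest spread of a payoff function $\pi_i$, and $H$
the largest spread of a utility function $u_i^\pi$, both in the untaxed game.

\begin{theorem}[Survival by a flat tax]\label{thm:tax}
Let the boost factors be monotone and let $\sigma$ be goal-consistent. Then
$\sigma$ survives under the flat tax $K$ around $\sigma$, with no side-payments
on the equilibrium path, in each of the following cases:
\begin{enumerate}
\item[(a)] in either model, if nobody is frustrated at $\sigma$ and $K=R$;
\item[(b)] in the budgeted model, if $K=R+n(B+H)$.
\end{enumerate}
\end{theorem}

\begin{proof}
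Let $p$ be the taxed payoffs, so that $p_j(\sigma)-p_j(\rho)\ge K-R\ge0$ for all
$j$ and all $\rho\ne\sigma$. We first show:
\begin{equation}\label{eq:gain}
\text{if $\sigma$ is not an equilibrium of the subgame $\tau$, some net gain
exceeds $(K-R)/n$.}
\end{equation}
Suppose that $j$ strictly prefers $\rho=(\rho_j,\sigma_{-j})$ to $\sigma$. This
move does not enter $G_j$, by goal-consistency, and does not leave $G_j$, by
(B2). So by (B1) it raises $j$'s payoff. Since the net gains at $\sigma$ sum to
zero,
\[
K-R\;<\;\gamma^\tau_j(\rho)-\gamma^\tau_j(\sigma)
\;=\;\gamma^\tau_j(\rho)+\sum_{k\ne j}\gamma^\tau_k(\sigma).
\]
One of the $n$ terms on the right exceeds $(K-R)/n$, which proves
\eqref{eq:gain}. Taking $\tau=\tau^0$ shows that $\sigma$ is a Nash equilibrium
of the taxed game.

Select $\sigma$ in every subgame where it is an equilibrium, and any equilibrium
in the others, using the same one in affinely equivalent subgames. We check that
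$(\tau^0,\sigma)$ is a solution. Let $i$ deviate alone from $\tau^0$, producing
$\tau$. He only pays, so $p_i^\tau\le p_i\le\pi_i$, and
Proposition~\ref{prop:mono} gives
\[
u_i^{p^\tau}\le u_i^p\le u_i^\pi\qquad\text{at every outcome.}
\]
Fines are nonnegative. Hence $i$ gets at most $u_i^p(\sigma)$ if $\sigma$ is
still selected. The same is true, whatever is selected, if $i$ is not
frustrated: then $\sigma$, which maximizes $p_i$, also maximizes $u_i^p$ by
(B1) and (B2). This settles (a).

In (b) there remains the case where $i$ is frustrated and $\sigma$ is not an
equilibrium of the subgame $\tau$. By \eqref{eq:gain} and \eqref{eq:fine},
$P(\tau)>(K-R)/n-B=H$. So $i$ gets less than
\[
\max u_i^\pi-H\;\le\;u_i^\pi(\sigma)\;=\;u_i^p(\sigma),
\]
where the equality holds because $\sigma$ is untaxed and is not a goal of $i$.
\end{proof}

In words, upsetting $\sigma$ takes a payment proportional to the tax, while the
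benefit of doing so is at most $H$ however high the tax is. With monotone boost
factors and budgets, therefore, the outcomes that can be made to survive are
\emph{exactly} the goal-consistent ones.

In the unrestricted model, condition (a) cannot be weakened player by player.
Any frustrated player, whatever his goal set, defeats every tax if his opponents
have no goals.

\begin{proposition}[One goal-directed player]\label{prop:lone}
In the unrestricted model, let $i$ be the only player with a nonempty goal set.
Then, for all payoffs and boost factors, every solution $(\tau,\sigma)$ has
$\sigma\in G_i$. Hence, for monotone boost factors, an outcome survives under
some taxation mechanism if and only if it lies in $G_i$.
\end{proposition}

\begin{proof}
Suppose $\sigma\notin G_i$ and fix $g\in G_i$. As $\sigma$ is an equilibrium of
the subgame $\tau$, player $i$ cannot reach $g$ alone, so $g_k\ne\sigma_k$ for
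some $k\ne i$. Let $M$ exceed the spread of every $\pi_j^\tau$. Let $i$ raise
his payment to each $j\neq i$ by $M$ at all outcomes $\rho$ with $\rho_k=g_k$
and $\rho_j=g_j$. Then $g_k$ is strictly dominant for $k$, and once $k$ plays
$g_k$, each $j\ne i,k$ has $g_j$ as his only best reply. So in every equilibrium
the opponents of $i$ play $g_{-i}$. By (B2), all best replies of $i$ to $g_{-i}$
lead into $G_i$. His payoff at $\sigma$ has not changed, so by (B2) again he
gets more than $\pi_i^\tau(\sigma)$, a contradiction. The last statement follows
from this and Theorem~\ref{thm:tax}(a).
\end{proof}

This also covers the game used in the proof of \cite[Proposition 17]{Tur13b},
and so supplies the step that is missing there.

\section{Conclusion}\label{sec:concl}

The failure of equilibrium survival in games with goals comes down to one
dominant-strategy bribe (Theorem~\ref{thm:main}). When side-payments are
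unrestricted, the same bribe can defeat every tax (Corollary~\ref{cor:false}).
For monotone boost factors, a flat tax secures a goal-consistent outcome if
nobody is frustrated there, or if gains are subject to a budget independent of
the tax (Theorem~\ref{thm:tax}).

Two questions are not answered here. In the unrestricted model a frustrated
player may be held back by the goals of the others, and we have characterized
the outcomes that taxes can secure only when at most one player has goals. Also,
Theorem~\ref{thm:tax} does not cover the regret-based boost factors of boolean
games, so it says nothing about the boolean variant of the taxation claim
\cite[Proposition 24]{Tur13b}.

\end{document}
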